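\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\pR}{\mathscr{R}}
\newcommand{\pS}{\mathscr{S}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\hG}{\widehat{\mathsf{G}}}
\newcommand{\Hg}{\mathsf{H}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Polynomial-Time Approximation Scheme for Concurrent Stochastic
Games with a Fixed Number of Reachability and Safety Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
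We study concurrent stochastic games with observed moves in which one
player has to meet $d$ probability thresholds with a single strategy, each
for a reachability or a safety objective. We give an anytime algorithm
that maintains an over- and an under-approximation of the set of
achievable threshold vectors. On a game $\G$, it stops with error at most
$\eps$ after time $|\G|^{\mathrm{poly}(d/\eps)}$. This is polynomial for
fixed $d$ and $\eps$, with no assumption on end components. The same holds
for every fixed tuple of $\omega$-regular properties. To our knowledge, no
such bound was known even for turn-based games with two targets. The
algorithm discretizes the weights of the objectives and calls the recent
single-objective solver of Asadi et al. Our main technical result is that,
for fixed $d$ and $\eps$, polynomially many weight vectors suffice,
however long the plays last.
\end{abstract}

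\section{Introduction}

In a \emph{concurrent stochastic game}~\cite{AHK}, two players move a
token through a finite graph. They pick their moves at the same time, and
the pair of moves fixes the distribution of the next state. A
\emph{reachability} objective asks to visit a given set of states, and a
\emph{safety} objective asks never to leave one. An iterative method for
such games has a \emph{stopping criterion} if it bounds the optimal
probability from both sides and the two bounds converge to each other.

For a single objective, Eisentraut, K\v{r}et\'insk\'y and
Rotar~\cite{EKR} proposed such a criterion, based on deflating end
components. Grobelna, K\v{r}et\'insk\'y and Weininger~\cite{GKW} showed
that this over-approximation can fail to converge, and gave a correct one.
Value iteration may need doubly exponentially many steps~\cite{HIM}.
Recently, Asadi, Chatterjee, Ibsen-Jensen and Totzke~\cite{ACIT} showed
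that the value can nevertheless be approximated in polynomial time, even
for parity objectives.

Many specifications consist of several thresholds, for instance ``reach
the goal with probability at least $0.9$ and stay safe with probability at
least $0.99$''. The value is then replaced by the convex set of
\emph{achievable} threshold vectors. For Markov decision processes and
fixed properties, this set can be approximated in polynomial
time~\cite{EKVY}. For turn-based games, Chen et al.~\cite{CFKSW}
approximate it under the assumption that the game is stopping. Ashok et
al.~\cite{ACKWW} remove this assumption for reachability objectives and
obtain a stopping criterion, but leave its rate of convergence open.

We extend the two-sided approximation theorem stated in~\cite{EKR} and
proved in~\cite{GKW} from one objective to any number $d$ of reachability
and safety objectives. Moreover, the resulting algorithm stops in
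\emph{polynomial time whenever $d$ and the precision $\eps$ are fixed}.
Throughout, both players observe past moves.

\paragraph*{Our Approach}
Each threshold has to hold against all opponents. We may therefore imagine
that the opponent secretly attacks one of the objectives, and keep track
of a weight vector describing which one it is likely to be. His moves turn
this vector into a martingale. Confining the martingale to a grid gives a
finite single-objective game, whose values are sound upper bounds.

The difficulty is to show that a coarse grid is accurate. A real opponent
can change the weights by much less than the grid width in each round, and
there is no bound on the number of rounds. Hence the rounding errors
cannot be summed. We first show that the grid solution is correct against
an opponent who pays a large quadratic penalty for small changes of the
weights. We then lower the penalty in many small steps. Each step uses a
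potential on pairs of weights and slopes. It has to be strongly curved
near the graphs of the gradients of $N$ convex functions, one for each
state, and yet small on a large ball. We construct such a potential at a
scale that is inverse polynomial in $N$.

Our contributions are the following.
\begin{itemize}
\item We reduce the approximation of the achievable set to concurrent
parity games. For an arena with $N$ states and error $\eps$, a grid of
width $N^{-\mathrm{poly}(d/\eps)}$ suffices, whatever the moves and the
transition probabilities are (Theorem~\ref{thm:lower}).
\item Together with the solver of~\cite{ACIT}, this gives an anytime
algorithm with a stopping criterion. It is a polynomial-time approximation
scheme for any fixed number of reachability and safety objectives, and for
any fixed tuple of $\omega$-regular properties (Theorem~\ref{thm:main}).
\end{itemize}
The degree of the polynomial is large, and we make no claim of practical
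efficiency. For one objective, we do not improve on~\cite{ACIT}.

\paragraph*{Further Related Work}
Exact achievability is PSPACE-hard when $d$ is part of the
input~\cite{CFKSW}. Brenguier and Forejt~\cite{BF} decide it for stopping
turn-based games with two objectives.

The martingale of weights and its splittings come from repeated games with
incomplete information~\cite{AM}. Strategies that steer a vector of
payoffs go back to Blackwell~\cite{Bla}. The closest construction to our
grid game is due to Ziliotto~\cite{Zil}, who splits beliefs onto a
triangulation. He bounds the error for games with one non-absorbing state,
by controlling the $L^1$-variation of the beliefs. Our error analysis is
different. It uses sup- and inf-convolutions~\cite{LL} and separately
convex functions, whose connection with martingales was developed by
Aumann and Hart~\cite{AH}. Replacing priorities by nested discounts is an
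idea from~\cite{AHM}. We use no result of~\cite{EKR} or~\cite{GKW}.

\section{Stochastic Games}

We write $[d]=\{1,\dots,d\}$, and $\one_I$ for the indicator vector of
$I\subseteq[d]$. The all-zero and all-one vectors are $\zero$ and $\one$,
and vectors are compared componentwise. The set of distributions on $[d]$
is $\Delta$. Its elements are called \emph{weights}, and
$\ip{q}{v}=\sum_i q_iv_i$. We assume $d\ge2$, repeating an objective if
necessary.

\begin{definition}[Concurrent Game]
A \emph{concurrent game} $\G=(S,\Gamma_\pR,\Gamma_\pS,T)$ consists of a
finite set $S$ of states, finite non-empty sets $\Gamma_\pR(s)$ and
$\Gamma_\pS(s)$ of moves of the players $\pR$ and $\pS$ at each state $s$,
and a distribution $T(s,a,b)$ on $S$ for all $a\in\Gamma_\pR(s)$ and
$b\in\Gamma_\pS(s)$.
\end{definition}

Player $\pR$ (she) pursues the objectives, and $\pS$ (he) is her opponent.
A \emph{mixed move} is a distribution $\pi$ on $\Gamma_\pR(s)$, and
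$T(s,\pi,b)=\sum_a\pi(a)T(s,a,b)$. In algorithmic statements, the
probabilities are rationals in binary and $|\G|$ is the length of the
encoding.

\paragraph*{Semantics.}
A \emph{history} is a finite sequence $h_k=s_0a_0b_0s_1\cdots s_k$ of
states and moves, and a \emph{play} is an infinite one. A \emph{strategy}
maps histories to distributions over available moves. Strategies $\rho$ of
$\pR$ and $\sigma$ of $\pS$ and an initial state $s$ induce a measure
$\PP^{\rho,\sigma}_s$ on plays. By Kuhn's theorem, private randomization
and private memory add no power, so we use them freely.

\paragraph*{Achievable Vectors.}
Let $\mathsf{pay}$ be a Borel function from plays to $[0,1]^d$. A vector
$v\in\RR^d$ is \emph{achievable} from $s$ if some $\rho$ satisfies
$\EE^{\rho,\sigma}_s[\mathsf{pay}]\ge v$ for all $\sigma$. For
$q\in\Delta$, let
\[
 \val(s,q)=\sup\{\ip{q}{v}\mid v\text{ is achievable from }s\}.
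\]
The achievable set is downward closed, and it is convex because strategies
can be mixed. Thus, by separation,
\begin{equation}\label{eq:sep}
 \big(\forall q\in\Delta:\ \ip{q}{v}\le\val(s,q)\big)
 \ \Longrightarrow\ v-\xi\one\text{ is achievable for all }\xi>0.
\end{equation}
For objectives $\Omega_1,\dots,\Omega_d\subseteq S^\omega$, the $i$-th
coordinate of $\mathsf{pay}$ is the indicator of $\Omega_i$.

\paragraph*{Monitors.}
A \emph{monitor} for $\Omega_1,\dots,\Omega_d$ is a deterministic parity
automaton $\mathcal A$ over $S\times2^{[d]}$ with the following property.
It accepts $(s_0,I_0)(s_1,I_1)\cdots$, where
$I_0\supseteq I_1\supseteq\cdots$, if and only if
$s_0s_1\cdots\in\Omega_i$ for all $i\in\bigcap_kI_k$. As usual, a parity
condition holds if the least priority seen infinitely often is even.

Reachability and safety objectives have a monitor with $2^{d+1}$ states.
It remembers which targets have been visited and which safe sets have been
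left. It shows priority $2$ if all objectives in the last set $I_k$ are
currently met, and priority $1$ otherwise. For $\omega$-regular
objectives, the required language is a Boolean combination of
$\omega$-regular ones, so a monitor exists. For fixed properties of state
labels, such as fixed LTL formulae, its number of states does not depend
on the game.

\paragraph*{Terminal Parity Games.}
A \emph{terminal parity game} of dimension $d$ is a concurrent game with a
set of absorbing \emph{terminal} states $s$, each with a payoff
$c(s)\in[0,1]^d$. The payoffs $\zero$ and $\one$ must both occur. All
other states carry priorities. A play that reaches a terminal state $s$
pays $c(s)$. Any other play pays $\one$ if it satisfies the parity
condition, and $\zero$ otherwise. A priority is \emph{stopping} if every
pair of moves at every state of this priority leads to a terminal state
with positive probability. The game is stopping if all its priorities are.

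In dimension one, a terminal payoff can be replaced by a lottery between a
winning and a losing sink. This gives an ordinary concurrent parity game,
to which the following result applies.

\begin{theorem}[Theorems 1.1 and 6.1 of~\cite{ACIT}]\label{thm:solver}
Given a concurrent parity game with rational probabilities in binary and
an integer $a$ in unary, the value of each state can be computed up to an
additive error of $2^{-a}$ in deterministic polynomial time.
\end{theorem}

From $\G$, an initial state $s_0$ and a monitor $\mathcal A$, we build a
terminal parity game $\hG$ in which $\pR$ may give up objectives. It has
one terminal state for each payoff in $\{0,1\}^d$. Its other states are
the triples $(s,I,o)$, where $s\in S$, $I\subseteq[d]$, and $o$ is a state
of $\mathcal A$, which supplies the priority. The initial state $\hat s_0$
consists of $s_0$, $[d]$ and the initial state of $\mathcal A$.

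At $(s,I,o)$, player $\pR$ chooses $a\in\Gamma_\pR(s)$ and $I'\subseteq I$.
Player $\pS$ chooses $b\in\Gamma_\pS(s)$ or a new move $\mathsf{stop}$.
After $\mathsf{stop}$, the game terminates with payoff $\one_I$. Otherwise
it moves to $(t,I',o')$, where $t$ is drawn from $T(s,a,b)$ and $o'$ is
the successor of $o$ on the letter $(s,I)$.

\begin{lemma}\label{lem:product}
For all $q\in\Delta$, we have $\val_{\G}(s_0,q)=\val_{\hG}(\hat s_0,q)$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}.

\section{Bounding the Achievable Set}

In the next two subsections, $\hG$ is any terminal parity game of
dimension $d$, and $N$ is its number of states.

\subsection{Upper Bound}

\paragraph*{Fixed Weights.}
An obvious upper bound on $\val(s,p)$ is the value of the game with the
scalar payoff $\ip{p}{\mathsf{pay}}$. It need not be tight.

\begin{example}\label{ex:split}
At state $s$, let $\pS$ choose between moves $b_1$ and $b_2$, which
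terminate with payoffs $(1,0)$ and $(0,1)$, respectively. No positive
threshold can be met, so $\val(s,\cdot)=0$. For $p=(\frac12,\frac12)$,
however, the scalar game has value $\frac12$.
\end{example}

\paragraph*{The Grid Game.}
We therefore let $\pS$ change the weights. For an integer $M\ge1$, let
$P_M=\{p\in\Delta\mid Mp\in\mathbb Z^d\}$. A \emph{splitting} at $(s,p)$
is a distribution $\mu$ on $\Gamma_\pS(s)\times P_M$ such that
$\sum_{b,p'}\mu(b,p')\,p'=p$.

The \emph{grid game} $\Hg_M$ is a terminal parity game of dimension one
whose states are the pairs $(s,p)$ with $p\in P_M$. If $s$ is terminal,
then so is $(s,p)$, with payoff $\ip{p}{c(s)}$. Otherwise, $(s,p)$
inherits its priority and the moves of $\pR$ from $s$. The moves of $\pS$
are the vertices of the polytope of splittings at $(s,p)$. Under moves $a$
and $\mu$, a pair $(b,p')$ is drawn from $\mu$, then $t$ is drawn from
$T(s,a,b)$, and the next state is $(t,p')$. We write $W_M(s,p)$ for the
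value of $\Hg_M$.

In Example~\ref{ex:split} with $M=2$, player $\pS$ can pair $b_1$ with the
weights $(0,1)$ and $b_2$ with $(1,0)$. This gives the correct value $0$.

\begin{theorem}[Soundness of the Grid]\label{thm:upper}
For every $M$, every state $s$ and every $p\in P_M$, we have
$\val(s,p)\le W_M(s,p)$.
\end{theorem}

\emph{Proof Sketch.} Player $\pR$ ignores the weights and follows a
strategy for $\hG$. The weights form a martingale, and the weighted sum of
the thresholds that she can still meet forms a submartingale. The full
proof is in Appendix~\ref{app:upper}.

\subsection{Lower Bound}

The same values give lower bounds once the grid is fine enough. Let
$\Delta_u$ be the set of weights all of whose $d$ coordinates are at least
$u$. We call $\delta$ \emph{admissible for $M$} if $1/\delta$ is an
integer and
\begin{equation}\label{eq:adm}
 0<\delta\le\frac1{100d}
 \qquad\text{and}\qquad
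 M\ge\big(N\delta^{-28}\big)^{4\delta^{-28}}.
\end{equation}
For fixed $\delta$, the required $M$ is polynomial in $N$.

\begin{theorem}[Precision of the Grid]\label{thm:lower}
If $\delta$ is admissible for $M$, then
\[
 W_M(s,p)-7d\delta\le\val(s,p)
\]
for every state $s$ and every $p\in P_M\cap\Delta_{2\delta}$.
\end{theorem}

\emph{Proof Sketch.} The bound does not involve the transition
probabilities, so we can pass to stopping games by discounting. A
sup-convolution extends $W_M$ to weights outside the grid. The extension
satisfies the Bellman inequality up to a penalty
$\min\{\frac\tau2|w|^2,\eta\}$ for a change $w$ of the weights. Here
$\tau$ is large but independent of $N$, and $\eta$ is proportional to
$1/M$. A small perturbation by a suitable potential lowers $\tau$ slightly
and preserves $\eta$. We repeat this until $\tau\le\delta$. Adding
$\frac\tau2|q|^2$ then removes the penalty, and the resulting functions
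define a strategy of $\pR$. The full proof is in
Appendix~\ref{app:lower}.

\subsection{The Anytime Algorithm}

Algorithm~\ref{alg:main} refines the grid until the error bound is small
enough. The polytope $O$ is the over-approximation, and its translate
$O-\err\cdot\one$ is the under-approximation.

\begin{algorithm}
\begin{algorithmic}[1]
\Require game $\G$, initial state $s_0$, monitor $\mathcal A$, rational
precision $\eps\in(0,1)$
\State Build $\hG$, and let $N$ be its number of states
\State $O\gets[0,1]^d$;\quad $\err\gets1$;\quad $M\gets1$
\While{$\err>\eps$}
 \State $M\gets2M$
 \State Compute $\overline W(p)$ with
 $0\le\overline W(p)-W_M(\hat s_0,p)\le1/M$ for all $p\in P_M$
 \State $O\gets\{v\in O\mid\ip{p}{v}\le\overline W(p)
 \text{ for all }p\in P_M\}$
 \If{some $\delta$ is admissible for $M$}
  \State $\err\gets20d\delta$ for the least such $\delta$
 \EndIf
\EndWhile
\State \Return $O$ and $\err$
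\end{algorithmic}
\caption{Bounded Approximation of the Achievable Set}
\label{alg:main}
\end{algorithm}

\begin{theorem}[Stopping Criterion and Running Time]\label{thm:main}
Let $\G$ be a concurrent game with observed moves and rational
probabilities, and let $\mathcal A$ be a monitor for $d$ objectives.
\begin{enumerate}
\item Throughout Algorithm~\ref{alg:main}, every $v\in[0,1]^d$ that is
achievable from $s_0$ lies in $O$. Conversely, $v-\err\cdot\one$ is
achievable from $s_0$ for every $v\in O$.
\item The algorithm stops with $\err\le\eps$ after time
$(|\G|\cdot|\mathcal A|)^{(d/\eps)^{O(1)}}$.
\end{enumerate}
In particular, the time is $|\G|^{(d/\eps)^{O(1)}}$ for reachability and
safety objectives. It is polynomial in $|\G|$ for fixed $\eps$ and fixed
$\omega$-regular properties.
\end{theorem}

\begin{proof}
Achievable vectors stay in $O$ by Lemma~\ref{lem:product} and
Theorem~\ref{thm:upper}. The converse is trivial while $\err=1$. So let
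$\delta$ be admissible for $M$, let $v\in O$ after the update for $M$, and
let $q\in\Delta$. Rounding $(1-3d\delta)q+3\delta\one$ to the grid gives
$p\in P_M\cap\Delta_{2\delta}$ with $\|p-q\|_1\le8d\delta$. Replacing $q$
by $p$ changes the weighted sum of a vector in $[0,1]^d$ by at most
$4d\delta$. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:product},
\[
 \ip{q}{v}\le W_M(\hat s_0,p)+5d\delta
 \le\val_\G(s_0,p)+12d\delta\le\val_\G(s_0,q)+16d\delta .
\]
Hence $v-20d\delta\one$ is achievable by~\eqref{eq:sep}.

The loop ends at the latest when $\delta=1/\lceil100d/\eps\rceil$ is
admissible. Thus $M\le N^{(d/\eps)^{O(1)}}$, where
$N\le2^d(|S|\cdot|\mathcal A|+1)$. The grid has at most $(M+1)^d$ points.
Splittings are non-negative solutions of $d$ linear equations, so a vertex
has at most $d$ non-zero entries. We list the vertices by trying all such
supports. Therefore $\Hg_M$ can be built within the claimed time, and
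Theorem~\ref{thm:solver} provides $\overline W$ within that time as well.
\qed
\end{proof}

\section{Conclusion and Future Work}

Convergent two-sided bounds for concurrent games extend from one
reachability or safety objective to several. For a fixed number of
objectives and a fixed precision, they can be computed in polynomial time.
We do not know whether the dependence on $1/\eps$ can be made polynomial
too. Our proof constructs strategies that achieve the under-approximation,
but the algorithm does not output them. Computing them within the same
time bound is a natural next step.

\appendix

\section{Additional Notation}

Fix a strategy $\rho$ of $\pR$. Its \emph{guarantee} at a history $h$ is
the vector $g(h)$ whose $i$-th coordinate is the infimum, over all
$\sigma$, of the expectation of $\mathsf{pay}_i$ when $h$ is continued by
$\rho$ and $\sigma$. Thus $\val(s,q)$ is the supremum of $\ip{q}{g(s)}$
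over all $\rho$.

\begin{lemma}\label{lem:guar}
\begin{enumerate}
\item If $h$ ends in $s$ and $b\in\Gamma_\pS(s)$, then
\[
 g(h)\le\sum_{a,t}\rho(h)(a)\,T(s,a,b)(t)\,g(h\,a\,b\,t).
\]
\item Against every $\sigma$, the coordinates of $g(h_k)$ are bounded
submartingales, and $\lim_kg(h_k)\le\mathsf{pay}$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
For each coordinate, $\pS$ may play $b$ and then reply almost optimally
after each outcome $(a,t)$. This gives the first claim, and with it the
submartingale property. Finally, $g(h_k)\le\EE[\mathsf{pay}\mid h_k]$, and
the right-hand side converges almost surely to $\mathsf{pay}$ by L\'evy's
theorem. \qed
\end{proof}

The lemma also applies if $\pS$ uses additional random data, as long as
his move is conditionally independent of the current move of $\pR$. The
conditional distribution of his move given $h_k$ is then a strategy that
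induces the same measure on plays.

\section{Correctness Proof for the Upper Bound}\label{app:upper}

\begin{proof}[of Lemma~\ref{lem:product}]
Let $\rho$ be a strategy in $\G$ with guarantee $g$, and let $\xi>0$. In
$\hG$, player $\pR$ follows $\rho$ and drops $i$ from $I$ in the first
round $k$ with $g_i(h_k)\le\xi$. If $\pS$ stops, we continue the play
fictitiously with arbitrary moves of $\pS$. Let $K_i$ be the event that
$i$ is never dropped. Optional stopping gives $g_i(s_0)\le\xi+\PP(K_i)$.
By Lemma~\ref{lem:guar}, almost surely $K_j$ implies $\Omega_j$ for every
$j$, so the monitor accepts almost surely. Hence on $K_i$ the $i$-th
payoff in $\hG$ is $1$, whether or not $\pS$ stops. So $g(s_0)-\xi\one$ is
achievable in $\hG$.

Conversely, take a strategy in $\hG$ with guarantee $\hat g$, and play it
in $\G$ with $I$ as private memory. Every opponent in $\G$ is an opponent
in $\hG$ who never stops. Since $\pS$ could stop, we have
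$\hat g(h_k)\le\one_{I_k}$. By Lemma~\ref{lem:guar}, $\hat g(h_k)\to\zero$
on almost all plays that the monitor rejects. So, almost surely,
$\lim_k\hat g_i(h_k)>0$ implies that $i$ is never dropped and that the
monitor accepts. These two facts imply $\Omega_i$. The submartingale
property now gives $\PP(\Omega_i)\ge\hat g_i(\hat s_0)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
A history of $\Hg_M$ does not show the move $b$ drawn from the splitting.
However, $\pR$ can privately sample it from its conditional distribution
given the rest of the round. This yields the same joint distribution, so
we may assume that she sees $b$.

She can then follow any strategy $\rho$ for $\hG$ and ignore the weights.
Let $g_k$ be its guarantee and $p_k$ the weights after $k$ rounds. Given
the past, the pair $(b_k,p_{k+1})$ is independent of her move. By
Lemma~\ref{lem:guar}, conditioning on the past and on this pair, the
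expectation of $\ip{p_{k+1}}{g_{k+1}}$ is at least $\ip{p_{k+1}}{g_k}$.
Given the past alone, $p_{k+1}$ has mean $p_k$. So $\ip{p_k}{g_k}$ is a
bounded submartingale.

On terminating plays, its limit equals the payoff in $\Hg_M$. On the other
plays, Lemma~\ref{lem:guar} shows that the limit is almost surely at most
that payoff. Hence $W_M(s,p)\ge\ip{p}{g_0}$, and we take the supremum over
$\rho$. \qed
\end{proof}

\section{Correctness Proof for the Lower Bound}\label{app:lower}

Fix a terminal parity game with $N$ states, and let $\delta$ be admissible
for $M$. Set
\[
 \gamma=\delta^{28},\qquad\theta=(\gamma/N)^{1/\gamma},\qquad
 \eta=\theta^3,\qquad\kappa=\theta^2 .
\]
Then $\theta\le\delta^{28}$, $N\theta^\gamma=\gamma$ and
$M\ge\theta^{-4}$.

We identify weights with their first $d-1$ coordinates. The symbols
$\cdot$ and $|\cdot|$ denote the Euclidean product and norm in these
coordinates, while $\ip{q}{v}$ keeps its meaning. Thus $|q|\le1$ on
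$\Delta$. Adding a vector $e$ changes each of the $d$ weights by at most
$\sqrt{d-1}\,|e|$. Every point of $\Delta$ is within distance $d/M$ of
$P_M$.

We first construct the potential. We then use it to improve approximate
solutions of the Bellman inequality, derive the theorem for stopping
games, and finally remove the stopping assumption.

\subsection{The Potential}

For $z=(q,x)\in\RR^{d-1}\times\RR^{d-1}$, let $B(z)=q\cdot x$. The
conjugate of a convex function $C$ is $C^*(x)=\sup_q(q\cdot x-C(q))$.

\begin{lemma}\label{lem:pot}
Let $Z_1,\dots,Z_N$ be non-empty subsets of the ball $|z|\le\delta^{-5}$.
Suppose that for each $s$ there is a convex function
$C_s\colon\RR^{d-1}\to\RR$ with
\[
 C_s(p)+C_s^*(x)-p\cdot x\le\eta\qquad\text{for all }(p,x)\in Z_s .
\]
Then there is a continuously differentiable function $\Psi$ on
$\RR^{d-1}\times\RR^{d-1}$ such that:
\begin{enumerate}
\item[(i)] $\Psi(q,x)$ is convex in $q$ for fixed $x$, and convex in $x$
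for fixed $q$;
\item[(ii)] $|\Psi(z)|\le\delta^3$ and $|\nabla\Psi(z)|\le\delta^3$
whenever $|z|\le\delta^{-5}$;
\item[(iii)] $\Psi+B$ is convex on every closed ball of radius $\theta$
centred in $\bigcup_sZ_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: one set.} Let $\Lambda=\delta^{-14}$. The function
$E_s(q,x)=C_s(q)+C_s^*(x)-q\cdot x$ takes values in $[0,\infty]$, and
$E_s+B$ is convex. Define
\[
 D_s(z)=\inf_{z'}\Big(E_s(z')+\tfrac\Lambda2|z-z'|^2\Big).
\]
Then
\begin{equation}\label{eq:Dsize}
 0\le D_s(z)\le\eta+\tfrac\Lambda2\,\mathrm{dist}(z,Z_s)^2 .
\end{equation}
The function $D_s(z)-\frac\Lambda2|z|^2$ is an infimum of affine
functions, so it is concave.

We claim that $D_s(z)+B(z)+|z|^2/\Lambda$ is convex. It is the infimum
over $z'$ of $(E_s+B)(z')+Q(z,z')$, where $Q$ is the quadratic form
\[
 Q(z,z')=B(z)-B(z')+\tfrac\Lambda2|z-z'|^2+|z|^2/\Lambda .
\]
With $e=z'-z$, we have
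$Q\ge|z|^2/\Lambda-|z||e|+\frac{\Lambda-1}2|e|^2\ge0$. So $Q$ is jointly
convex. Partial minimization preserves convexity, which proves the claim.

These two properties imply that $D_s$ is continuously differentiable and
that, for all $z$ and $e$,
\begin{equation}\label{eq:D}
 -B(e)-|e|^2/\Lambda\le D_s(z+e)-D_s(z)-\nabla D_s(z)\cdot e
 \le\tfrac\Lambda2|e|^2 .
\end{equation}
Taking $e=-\nabla D_s(z)/\Lambda$ and using $D_s\ge0$ gives
\begin{equation}\label{eq:gradD}
 |\nabla D_s|^2\le2\Lambda D_s .
\end{equation}

\emph{Step 2: combining the sets.} Let
$\varphi(u)=\theta^\gamma u^{1-\gamma}/(1-\gamma)$ for $u>0$. Then
$\varphi'(u)=(\theta/u)^\gamma$ and
$\varphi''(u)=-\gamma\varphi'(u)/u$. Define
\[
 \Psi_0(z)=\max_{\beta\ge\theta/2}
 \Big(\sum_s\varphi\big(D_s(z)+\beta\big)-\beta\Big),
 \qquad
 \Psi(z)=\Psi_0(z)+3|z|^2/\Lambda .
\]
The maximized expression is strictly concave in $\beta$ and tends to
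$-\infty$ as $\beta\to\infty$, locally uniformly in $z$. So the maximizer
$\beta(z)$ is unique and continuous. By the envelope theorem, $\Psi_0$ is
continuously differentiable, with
\[
 \nabla\Psi_0(z)=\sum_sa_s\nabla D_s(z),
 \qquad a_s=\varphi'\big(D_s(z)+\beta(z)\big).
\]
Let $\alpha(z)=\sum_sa_s$. Optimality gives $\alpha(z)\le1$, with equality
if $\beta(z)>\theta/2$. If $z$ is within distance $\theta$ of some $Z_s$,
then $D_s(z)<\theta/2$ by~\eqref{eq:Dsize}. Hence
$\varphi'(D_s(z)+\theta/2)>1$, so $\beta(z)>\theta/2$ and $\alpha(z)=1$.

\emph{Step 3: convexity.} We bound $\Psi_0(z+e)$ from below by keeping
$\beta=\beta(z)$ and expanding $\varphi$ to second order.
By~\eqref{eq:gradD}, the term involving $\varphi''$ for index $s$ is
\[
 -\frac{\gamma a_s\,(\nabla D_s(z)\cdot e)^2}{2(D_s(z)+\beta)}+O(|e|^3)
 \ \ge\ -\gamma\Lambda a_s|e|^2-O(|e|^3).
\]
The terms involving $\varphi'$ are bounded by~\eqref{eq:D}. Since
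$\gamma\Lambda=1/\Lambda$ and $\alpha(z)\le1$, we obtain
\[
 \Psi_0(z+e)\ge\Psi_0(z)+\nabla\Psi_0(z)\cdot e-\alpha(z)B(e)
 -2|e|^2/\Lambda-O(|e|^3).
\]
Hence, for every $z$ and all sufficiently small $e$,
\[
 \Psi(z+e)\ge\Psi(z)+\nabla\Psi(z)\cdot e-\alpha(z)B(e).
\]
A differentiable function on an interval that lies locally above each of
its tangents is convex. If $e$ changes only $q$ or only $x$, then
$B(e)=0$, which proves~(i). On the balls in~(iii) we have $\alpha=1$.
Since $B(z+e)=B(z)+\nabla B(z)\cdot e+B(e)$, this proves~(iii).

\emph{Step 4: size.} Let $|z|\le\delta^{-5}$. Then
$D_s(z)\le3\delta^{-24}$ by~\eqref{eq:Dsize}. From
$0\le\varphi(u)\le2\theta^\gamma(1+u)$ and $N\theta^\gamma=\gamma$, we get
\[
 -\theta/2\le\Psi_0(z)\le2\gamma(1+3\delta^{-24})\le8\delta^4 .
\]
By~\eqref{eq:gradD},
\[
 |\nabla\Psi_0(z)|\le\sum_s\theta^\gamma\sqrt{2\Lambda}\,
 D_s(z)^{1/2-\gamma}\le\gamma\sqrt{6\Lambda\delta^{-24}}\le3\delta^9 .
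\]
The term $3|z|^2/\Lambda$ is at most $3\delta^4$, and its gradient has
norm at most $6\delta^9$. This proves~(ii). \qed
\end{proof}

\subsection{Certificates}

For a state $s$ and a mixed move $\pi$, let $\Next(s,\pi)$ consist of the
distributions $T(s,\pi,b)$ for $b\in\Gamma_\pS(s)$, together with the
Dirac distribution at $s$. For a family $U=(U_s)$ of functions, one for
each state, and a distribution $\nu$ on states, write
$\nu U=\sum_t\nu(t)U_t$.

\begin{definition}[Certificate]
Let $X=\Delta_u$ with $u<1/d$, let $U_s\colon X\to\RR$, and let
$\tau,L>0$. A pair $(p,x)$ with $p\in X$ and $|x|\le L$ is
\emph{certified at $s$} if there is a mixed move $\pi$ such that, for all
$\nu\in\Next(s,\pi)$ and $q\in X$,
\begin{equation}\label{eq:cert}
 \nu U(q)\ge U_s(p)+x\cdot(q-p)
 -\min\big\{\tfrac\tau2|q-p|^2,\ \eta\big\}.
\end{equation}
We call $U$ a \emph{$(\tau,L)$-certificate on $X$} if for all $s$ and
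$p\in X$ some pair $(p,x)$ is certified at $s$.
\end{definition}

Given a certificate, let $Z_s$ be the set of pairs certified at $s$. Let
$\mathcal F_s$ be the set of the parabolas
\[
 f_{p,x}(q)=U_s(p)+x\cdot(q-p)-\tfrac\tau2|q-p|^2,\qquad(p,x)\in Z_s .
\]
The Dirac case of~\eqref{eq:cert} says in particular that
$f_{p,x}\le U_s$ on $X$.

\begin{lemma}\label{lem:touch}
The set $Z_s$ is compact. If $f\in\mathcal F_s$ satisfies $f(p)=U_s(p)$ at
an interior point $p$ of $X$, then $(p,\nabla f(p))\in Z_s$.
\end{lemma}

\begin{proof}
The function $F_s=U_s+\frac\tau2|\cdot|^2$ is the maximum of the affine
functions $f+\frac\tau2|\cdot|^2$ with $f\in\mathcal F_s$, whose slopes
are bounded. So it is convex and Lipschitz. As the mixed moves form a
compact set, $Z_s$ is compact. For fixed $p$, the certified slopes form a
convex set, since we can average $\pi$ and $x$ in~\eqref{eq:cert}.

At an interior point $p'$ where $F_s$ is differentiable, a certified slope
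exists and must equal $\nabla F_s(p')-\tau p'$. At any interior point $p$,
the subdifferential of $F_s$ is the convex hull of the limits of gradients
at points tending to $p$~\cite[Theorem~25.6]{Roc}. So $(p,x)\in Z_s$
whenever $x+\tau p$ is a subgradient of $F_s$ at $p$. This applies to
$x=\nabla f(p)$. \qed
\end{proof}

The next lemma lowers $\tau$ without increasing $\eta$.

\begin{lemma}\label{lem:step}
Let $U$ be a $(\tau,L)$-certificate on $X=\Delta_u$, where
$\delta\le\tau\le\delta^{-4}$, $L\le3\delta^{-2}$ and $u\le2\delta$. Then
there is a $\big((1-\kappa)\tau,\,L+\kappa\delta^3\big)$-certificate
$\widehat U$ on $\widehat X=\Delta_{u+d\kappa\delta^3}$ such that
$|\widehat U_s-U_s|\le\kappa\delta^3$ on $\widehat X$ for all $s$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let
$C_s(q)=\max_{(p,x)\in Z_s}\big(U_s(p)+x\cdot(q-p)\big)$. The Dirac case
of~\eqref{eq:cert} gives $C_s\le U_s+\eta$ on $X$. For $(p,x)\in Z_s$, we
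also have $C_s^*(x)\le p\cdot x-U_s(p)$. So Lemma~\ref{lem:pot} applies to
the sets $Z_s$ and yields a function $\Psi$. Define
\[
 \widehat U_s(q)=\max_{f\in\mathcal F_s}
 \Big(f(q)+\kappa\Psi\big(q,\nabla f(q)\big)\Big).
\]
For $q,q'\in X$, the point $(q,\nabla f(q'))$ has norm at most
$1+L+2\tau\le\delta^{-5}$. So~(ii) applies wherever we evaluate $\Psi$ or
its gradient below. Since $U_s=\max\mathcal F_s$ on $X$, we get
$|\widehat U_s-U_s|\le\kappa\delta^3$.

\emph{Step 2: a lower bound on $\widehat U$.} Let $q\in\widehat X$, let
$|(q,y)|\le\delta^{-5}$, and put $e=\kappa\nabla_x\Psi(q,y)$. Then $q+e$
lies in the interior of $X$. We claim that, for every state $t$,
\begin{equation}\label{eq:star}
 \widehat U_t(q)\ge U_t(q+e)-y\cdot e+\tfrac\tau2|e|^2+\kappa\Psi(q,y).
\end{equation}
Choose $f'\in\mathcal F_t$ with $f'(q+e)=U_t(q+e)$, and let
$y'=\nabla f'(q)$. Convexity in the second argument gives
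$\kappa\Psi(q,y')\ge\kappa\Psi(q,y)+e\cdot(y'-y)$. Moreover,
$f'(q)+y'\cdot e=f'(q+e)+\frac\tau2|e|^2$. Inserting both into
$\widehat U_t(q)\ge f'(q)+\kappa\Psi(q,y')$ proves~\eqref{eq:star}.

\emph{Step 3: the new slope and move.} Fix $s$ and $\hat p\in\widehat X$,
and let $f$ attain the maximum defining $\widehat U_s(\hat p)$. Put
\[
 \hat y=\nabla f(\hat p),\qquad
 \hat e=\kappa\nabla_x\Psi(\hat p,\hat y),\qquad
 p=\hat p+\hat e,\qquad x=\nabla f(p)=\hat y-\tau\hat e .
\]
Inequality~\eqref{eq:star} at $(\hat p,\hat y)$ with $t=s$ reads
$f(p)\ge U_s(p)$. So $f$ touches $U_s$ at $p$. By Lemma~\ref{lem:touch},
$(p,x)\in Z_s$ and $f=f_{p,x}$. Let $\pi$ be a mixed move certifying this
pair, and put
\[
 \hat x=x+\kappa\nabla_q\Psi(\hat p,\hat y).
\]
Then $|\hat x|\le L+\kappa\delta^3$. We show that $\pi$ certifies
$(\hat p,\hat x)$ for $\widehat U$. Fix $\nu\in\Next(s,\pi)$ and
$q=\hat p+w\in\widehat X$.

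\emph{Step 4: the penalty $\eta$ suffices for every $w$.}
Apply~\eqref{eq:star} at $(q,\hat y)$, average over $\nu$, and
use~\eqref{eq:cert} at $q+e$. Since $x-\hat y=-\tau\hat e$,
\begin{align*}
 \nu\widehat U(q)
 &\ge U_s(p)+x\cdot(q-p)-\tau\hat e\cdot e+\tfrac\tau2|e|^2
   +\kappa\Psi(q,\hat y)-\eta\\
 &\ge U_s(p)+x\cdot(q-p)-\tfrac\tau2|\hat e|^2
   +\kappa\Psi(q,\hat y)-\eta\\
 &=f(\hat p)+x\cdot w+\kappa\Psi(q,\hat y)-\eta\\
 &\ge\widehat U_s(\hat p)+\hat x\cdot w-\eta .
\end{align*}
The last line uses convexity of $\Psi$ in the first argument.

\emph{Step 5: the quadratic penalty suffices for small $w$.} It remains to
treat the case $\frac12(1-\kappa)\tau|w|^2\le\eta$.
Apply~\eqref{eq:star} with $y=\nabla f(q)=\hat y-\tau w$.
By~\eqref{eq:cert},
$\nu U(q+e)\ge f(q+e)=f(q)+y\cdot e-\frac\tau2|e|^2$. Hence
\begin{equation}\label{eq:near}
 \nu\widehat U(q)\ge f(q)+\kappa\Psi(\hat p+w,\hat y-\tau w).
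\end{equation}
The distances from $(\hat p,\hat y)$ and from $(\hat p+w,\hat y-\tau w)$
to $(p,x)\in Z_s$ are both at most
\[
 (1+\tau)(|w|+|\hat e|)
 \le2\delta^{-4}\big(2\theta^{3/2}\delta^{-1/2}+\theta^2\big)\le\theta .
\]
We may therefore use~(iii). As $B(w,-\tau w)=-\tau|w|^2$, it gives
\[
 \Psi(\hat p+w,\hat y-\tau w)\ge\Psi(\hat p,\hat y)
 +\big(\nabla_q\Psi-\tau\nabla_x\Psi\big)(\hat p,\hat y)\cdot w
 +\tau|w|^2 .
\]
Insert this and $f(q)=f(\hat p)+\hat y\cdot w-\frac\tau2|w|^2$
into~\eqref{eq:near}. The linear terms add up to $\hat x\cdot w$, so
\[
 \nu\widehat U(q)\ge\widehat U_s(\hat p)+\hat x\cdot w
 -\tfrac12(1-2\kappa)\tau|w|^2 .
\]
This implies the required inequality. \qed
\end{proof}

\subsection{Stopping Games}

In this subsection the game is stopping, and we write $W=W_M$. The grid
game is then stopping too, so its value satisfies the Bellman
equation~\cite{Sha}. For non-terminal $s$, this reads
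\begin{equation}\label{eq:bell}
 W(s,p)=\max_\pi\min_\mu\sum_{b,p'}\mu(b,p')
 \sum_tT(s,\pi,b)(t)\,W(t,p'),
\end{equation}
where $\mu$ ranges over the splittings at $(s,p)$.

\begin{lemma}\label{lem:init}
There is a $(\delta^{-4},2\delta^{-2})$-certificate $U$ on $\Delta_\delta$
such that $U_s(p)\ge W(s,p)$ for all $s$ and all
$p\in P_M\cap\Delta_\delta$. For terminal $s$, it satisfies
$U_s(q)\le\ip{q}{c(s)}+\delta$ on $\Delta_\delta$.
\end{lemma}

\begin{proof}
We first show that for all $s$ and $p\in P_M$ there are a mixed move $\pi$
and a slope $x^*$ such that, for all $\nu\in\Next(s,\pi)$ and $p'\in P_M$,
\begin{equation}\label{eq:mult}
 \sum_t\nu(t)W(t,p')\ge W(s,p)+x^*\cdot(p'-p).
\end{equation}
If $s$ is terminal, then it is absorbing and $W(s,\cdot)$ is affine, so
this is clear. Otherwise, let $\pi$ be optimal in~\eqref{eq:bell}. Duality
for the linear program over $\mu$ yields an $x^*$
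satisfying~\eqref{eq:mult} for all $\nu=T(s,\pi,b)$. Using the same $\pi$
in~\eqref{eq:bell} at $(s,p')$ then gives the Dirac case.

Let $\tau=\delta^{-4}$ and define
\[
 U_s(q)=\max_{p\in P_M}\Big(W(s,p)-\tfrac\tau2|p-q|^2\Big).
\]
Clearly $U_s\ge W(s,\cdot)$ on grid points. Fix $s$ and
$q\in\Delta_\delta$, and let $p$ attain the maximum. Comparing with a
nearest grid point and using $0\le W\le1$, we get
$\frac\tau2|p-q|^2\le2$. So $|p-q|\le2\delta^2$, and adding $p-q$ changes
each weight by at most $\delta/2$. For terminal $s$, it follows that
$U_s(q)\le\ip{p}{c(s)}\le\ip{q}{c(s)}+2d\delta^2\le\ip{q}{c(s)}+\delta$.

Put $x=\tau(p-q)$, so that $|x|\le2\delta^{-2}$. Take $\pi$ and $x^*$
from~\eqref{eq:mult} at $(s,p)$. We show that $\pi$ certifies $(q,x)$. By
the Dirac case of~\eqref{eq:mult} and the maximality of $p$, all
$p'\in P_M$ satisfy
\[
 x^*\cdot(p'-p)\le W(s,p')-W(s,p)\le x\cdot(p'-p)+\tfrac\tau2|p'-p|^2 .
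\]
Since $p\in\Delta_{\delta/2}$, we may choose $p'$ by changing one
coordinate of $p$ by $\pm1/M$. Hence $|x^*-x|\le d\tau/(2M)$.

Now let $\nu\in\Next(s,\pi)$ and $q+w\in\Delta_\delta$. Using the grid
point $p$ for all successors, and~\eqref{eq:mult} with $p'=p$, gives
\[
 \nu U(q+w)\ge W(s,p)-\tfrac\tau2|p-q-w|^2
 =U_s(q)+x\cdot w-\tfrac\tau2|w|^2 .
\]
On the other hand, $p+w\in\Delta$, so there is a grid point $p'=p+w+e$
with $|e|\le d/M$. Using $p'$ for all successors gives
\begin{align*}
 \nu U(q+w)&\ge W(s,p)+x^*\cdot(p'-p)-\tfrac\tau2|p-q+e|^2\\
 &=U_s(q)+x\cdot w+(x^*-x)\cdot(p'-p)-\tfrac\tau2|e|^2\\
 &\ge U_s(q)+x\cdot w-2d\tau/M .
\end{align*}
Since $2d\tau/M\le\delta^{-5}\theta^4\le\eta$, the two bounds
imply~\eqref{eq:cert}. \qed
\end{proof}

\begin{lemma}\label{lem:stopping}
Theorem~\ref{thm:lower} holds for stopping games.
\end{lemma}

\begin{proof}
Start with the certificate of Lemma~\ref{lem:init}, and apply
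Lemma~\ref{lem:step} until $\tau\le\delta$. The number $n$ of steps
satisfies $n\kappa\le5\ln(1/\delta)+\kappa\le1/\delta$. So in total the
functions and the bound $L$ change by at most $\delta^2$, and $u$ grows by
at most $d\delta^2\le\delta$. In particular, the hypotheses of
Lemma~\ref{lem:step} hold at every step.

Restrict the final certificate $U$ to $X=\Delta_{2\delta}$, and let
$F_s=U_s+\frac\tau2|\cdot|^2$. Then
\begin{align}
 F_s(p)&\ge W(s,p)-\delta^2
 &&\text{for all $s$ and }p\in P_M\cap X,\label{eq:F1}\\
 F_s(q)&\le\ip{q}{c(s)}+2\delta
 &&\text{for terminal $s$ and }q\in X.\label{eq:F2}
\end{align}

Let $\mathcal L_s$ be the convex hull of the affine functions
$f+\frac\tau2|\cdot|^2$ with $f\in\mathcal F_s$. This set is compact, and
its pointwise maximum on $X$ is $F_s$. By~\eqref{eq:cert} and averaging,
every $\ell\in\mathcal L_s$ has a mixed move $\pi$ with $\ell\le\nu F$ on
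$X$ for all $\nu\in\Next(s,\pi)$. For $\nu=T(s,\pi,b)$, this says
\[
 \min_{q\in X}\ \max_{(\ell_t)\in\prod_t\mathcal L_t}
 \Big(\sum_t\nu(t)\ell_t(q)-\ell(q)\Big)\ge0 .
\]
The expression is affine in each argument, and both sets are compact and
convex. By the minimax theorem, there are $\ell_{b,t}\in\mathcal L_t$ with
$\sum_t\nu(t)\ell_{b,t}\ge\ell$ on all of $X$.

Fix $s$ and $p\in P_M\cap X$. Player $\pR$ keeps an affine function as
memory, starting with some $\ell^0\in\mathcal L_s$ with
$\ell^0(p)=F_s(p)$. With memory $\ell$, she plays the associated $\pi$.
After seeing $b$ and $t$, she replaces $\ell$ by $\ell_{b,t}$. Let
$\ell^k$ be her memory after $k$ rounds. Against every opponent and for
every $q\in X$, the process $\ell^k(q)$ is a bounded submartingale. The
game terminates almost surely, so~\eqref{eq:F2} gives
\[
 \ip{q}{\EE[\mathsf{pay}]}\ge\ell^0(q)-2\delta
 \qquad\text{for all }q\in X .
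\]

The vertices of $X$ are the weights
$q^i=(1-2d\delta)\one_{\{i\}}+2\delta\one$. They satisfy
$\EE[\mathsf{pay}_i]\ge\ip{q^i}{\EE[\mathsf{pay}]}-2d\delta$. So the
guarantee $g$ of this strategy satisfies
$g_i\ge\ell^0(q^i)-(2d+2)\delta$. Write $p=\sum_ip^\circ_iq^i$ with
$p^\circ\in\Delta$. Then $p\ge(1-2d\delta)p^\circ$, and
by~\eqref{eq:F1},
\[
 \val(s,p)\ge\ip{p^\circ}{g}-2d\delta
 \ge\ell^0(p)-(4d+2)\delta\ge W(s,p)-7d\delta .
\]
This is the claim. \qed
\end{proof}

\subsection{Removing the Stopping Assumption}

To \emph{discount} a priority $j$ by $\lambda\in(0,1)$, we redirect every
round played at a state of priority $j$ with probability $\lambda$ to a
terminal state. Its payoff is $\one$ if $j$ is even, and $\zero$ if $j$ is
odd. This makes $j$ stopping and adds no states.

\begin{lemma}\label{lem:disc}
Let $\hG$ be a terminal parity game of any dimension, including one, in
which all priorities less than $j$ are stopping. Let $\hG_\lambda$ arise
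by discounting $j$ by $\lambda$. Then, for all $s$ and $q$,
\[
 \limsup_{\lambda\to0}\val_{\hG_\lambda}(s,q)\le\val_{\hG}(s,q).
\]
\end{lemma}

\begin{proof}
Strategies matter only before termination, so we can use the same ones in
all these games and couple the plays. If $j$ is odd, a redirection can
only lower the payoff, and the claim follows.

Let $j$ be even. Let $A_\lambda(t)$ be the closure of the set of vectors
in $[0,1]^d$ that are achievable from $t$ in $\hG_\lambda$. By the
coupling, these compact sets shrink as $\lambda$ decreases. Let $A(t)$ be
their intersection. Fix $\xi>0$ and put $\xi_i=2^{-i}\xi$ for $i\ge1$. By
compactness, there is $\lambda_i\le\xi_i$ such that, for all $t$, every
point of $A_{\lambda_i}(t)$ is within $\xi_i$ of $A(t)$ in the maximum
norm. Consequently, for $v\in A_{\lambda_i}(t)$, the vector
$v-2\xi_i\one$ is achievable from $t$ in $\hG_{\lambda_{i+1}}$.

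Player $\pR$ plays $\hG$ in stages, starting with an arbitrary strategy
$\rho_1$ for $\hG_{\lambda_1}$. In stage $i$, she follows $\rho_i$ until a
round has been played at a state of priority $j$. Let $t$ be the resulting
state, and let $v$ be the current guarantee of $\rho_i$ in
$\hG_{\lambda_i}$. Payoffs do not depend on finite prefixes, so
$v\in A_{\lambda_i}(t)$. She switches to a strategy $\rho_{i+1}$ that
achieves $v-2\xi_i\one$ from $t$ in $\hG_{\lambda_{i+1}}$.

Let $g_k$ be the guarantee of her current strategy after $k$ rounds,
computed in the game for which it was chosen. Inside a stage, the
transitions of that game agree with those of $\hG$. So $g_k$ does not
decrease in conditional expectation, by Lemma~\ref{lem:guar}. In the last
round of stage $i$, it loses at most $\lambda_i$ in conditional
expectation from the missing redirection, and at most $2\xi_i$ from the
switch. Adding $3\xi_i\one$ for each completed stage $i$ thus turns $g_k$
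into a bounded submartingale. Hence $g_k$ converges almost surely, and
$\EE[\lim_kg_k]\ge g_0-3\xi\one$.

We claim that $\lim_kg_k\le\mathsf{pay}$ almost surely. If there are
infinitely many stages, then $j$ is seen infinitely often. Smaller
priorities are stopping, so almost surely they are seen finitely often,
and the payoff is $\one$. Otherwise some stage $i$ never ends. There are
countably many histories at which stage $i$ can start, and we condition on
one of them. On continuations that avoid $j$, the measures in $\hG$ and in
$\hG_{\lambda_i}$ agree. So the claim follows from Lemma~\ref{lem:guar}
for $\rho_i$.

Thus $g_0-3\xi\one$ is achievable in $\hG$. As $\rho_1$ was arbitrary,
$\val_{\hG_\lambda}\le\val_{\hG_{\lambda_1}}\le\val_{\hG}+3\xi$ for all
$\lambda\le\lambda_1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Fix $s$, $p\in P_M\cap\Delta_{2\delta}$ and $\xi>0$. The \emph{dual} of a
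terminal parity game of dimension one swaps the players, replaces each
terminal payoff $c$ by $1-c$, and adds one to all priorities. Let $V$ be
the supremum of what $\pS$ can achieve from $(s,p)$ in the dual of
$\Hg_M$. Then $V\le1-W_M(s,p)$.

Discounting a priority in $\hG$ discounts the corresponding priority both
in $\Hg_M$ and in its dual, up to identifying terminal states with equal
payoffs. We discount the priorities one at a time, in increasing order.
Each time we apply Lemma~\ref{lem:disc} to the current game and to the
dual of its grid game, and choose $\lambda$ small enough for both. This
yields a stopping game with $N$ states. Its corresponding quantities
$\val'$, $W'_M$ and $V'$ satisfy
\[
 \val'(s,p)\le\val(s,p)+\xi\qquad\text{and}\qquad V'\le V+\xi .
\]
Stopping games of dimension one are determined~\cite{Sha}, so
$V'=1-W'_M(s,p)$. With Lemma~\ref{lem:stopping}, we conclude
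\[
 W_M(s,p)\le W'_M(s,p)+\xi\le\val'(s,p)+7d\delta+\xi
 \le\val(s,p)+7d\delta+2\xi .
\]
Letting $\xi\to0$ completes the proof. \qed
\end{proof}

\end{document}
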